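# Moving Neurons Can Be Slow: The Exact Convergence Time of Perturbed Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Lee, Liu and Ma proved that Wasserstein gradient flow, with neurons re-initialized at a small rate $\sigma$, minimizes convex regularized 2-homogeneous objectives on $\mathbb R^{d+1}$ to accuracy $\epsilon$ in time $\tilde O(d^2/\epsilon^4)$. We determine how far this bound can be improved. For $d$ at least an absolute constant and every $0<\sigma\le(\epsilon/d)^5$, the worst-case time is
$$\Theta\big((d\log(1/\epsilon)+\log(1/\sigma))^2/\epsilon^3\big).$$
The main step is an explicit objective with five outputs and standard weight decay. From the uniform initialization, the flow needs time $\Omega(d^2\log^2(1/\epsilon)/\epsilon^3)$ on it. Once $d\ge3\log_2(1/\epsilon)$, this holds for every $\sigma\ge0$ simultaneously. With the directions of the neurons frozen, time $O(d\log(1/\epsilon)/\epsilon)$ is known to suffice. Letting neurons move can therefore slow optimization by a factor of $d\log(1/\epsilon)/\epsilon^2$.

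## 1 Introduction

An infinitely wide two-layer network is a distribution over neurons, and training it is a Wasserstein gradient flow [2, 3]. The loss is convex in this distribution, but generally not along the paths on which the flow moves mass. Global convergence rates are consequently rare.

Wei, Lee, Liu and Ma [1, Theorem 3.3] obtained such a rate by continually replacing a tiny fraction of the neurons with random ones. A new neuron that lands in a useful direction grows exponentially until the loss drops. Their proof gives accuracy $\epsilon$ in time $O(d^2\log^2(1/\epsilon)/\epsilon^4)$.

One might suspect that this is far from the truth. Training only the magnitudes of the neurons is mirror descent, which takes time $O(d\log(1/\epsilon)/\epsilon)$ [4, 5]. Training the directions too can only increase the instantaneous decrease of the loss. We show that most of the gap between these two bounds is nevertheless real.

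**Theorem 1.1 (Informal version of Theorem 2.2).** There is an objective satisfying the assumptions of [1], with constant regularity parameters, on which the perturbed flow from the uniform initialization needs time $\Omega(d^2\log^2(1/\epsilon)/\epsilon^3)$. In high dimension, no re-initialization rate avoids this.

In the example, the large neurons creep along a long helix and make the loss gradient oscillate slightly. The oscillation carries the new neurons out of the useful region before they can grow. We also prove that no example is worse.

**Theorem 1.2 (Informal version of Theorem 3.1).** With a suitable re-initialization rate, time $O(d^2\log^2(1/\epsilon)/\epsilon^3)$ always suffices.

Thus exactly one factor of $1/\epsilon$ can be removed from the bound of [1]. The upper bound is a modest refinement of their argument. The lower bound is our main contribution.

### 1.1 Additional Related Work

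Chizat and Bach [2] show, under structural assumptions, that the limit of the unperturbed flow is optimal if it exists. Chizat [4] proves rates for non-degenerate sparse problems, using a perturbation of mirror descent for the global phase. Chizat [5] gives upper and lower bounds for gradient methods on measures that do not move particles. These are the closest lower bounds we know. We know of no earlier lower bound showing that the flow of [1] can be polynomially slower than mirror descent. For Gaussian mixtures, the experiments of Yan, Wang and Rigollet [10] favor moving the particles.

Rotskoff et al. [6] study birth and death of neurons. De Castro, Gadat and Marteau [7] prove global rates, with dimension-dependent exponents, for a particle method with births and deaths. Chizat et al. [8] prove local polynomial rates for ReLU networks. Yamamoto, Kim and Suzuki [9] use a different perturbation to escape saddle points.

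Two ingredients of our example have finite-dimensional precedents. Long, gently sloping valleys are standard in lower bounds for non-convex optimization, for example [12]. Du et al. [11] slow gradient descent by compressing a random initialization toward unstable equilibria. Here the objective is convex in the measure and fresh mass arrives everywhere, so the main task is to keep that mass from growing.

### 1.2 Notation

Let $S\subset\mathbb R^{d+1}$ be the unit sphere, $U$ its uniform probability measure, and $\nabla_S$ the spherical gradient. A cap of radius $a\le1$ has measure at least $(a/10)^d$. Homogeneous means positively homogeneous, as for ReLU units. We write
$$\Lambda_0=d\log(1/\epsilon),\qquad \Lambda_\sigma=\Lambda_0+\log(1/\sigma)\quad(\sigma>0).$$
The positive constants $c,C$ may change from line to line. They are absolute in the lower bound. In the upper bounds they depend only on the parameter $A$ defined below.

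## 2 Perturbed Wasserstein Gradient Flow Can Require Time $d^2/\epsilon^3$

The objective of [1], over probability distributions $\rho$ on $\mathbb R^{d+1}$, is
$$L[\rho]=R\Big(\int\Phi\,d\rho\Big)+\int V\,d\rho,\qquad L^\star=\inf_\rho L[\rho].$$
Here $\Phi(\theta)\in\mathbb R^k$ lists the outputs of neuron $\theta$, $R$ is the loss, and $V$ is the regularizer. We collect the regularity parameters of [1] into one number.

**Assumption 2.1 ($A$-regular instance).** The functions $\Phi,V$ are $C^1$ and 2-homogeneous. On $S$ they satisfy $\|D\Phi\|_{\rm op}\le A$, $\|\nabla V\|\le A$ and $V\ge1/A$. The loss $R$ is convex, nonnegative and $C^2$, with $\|\nabla R\|\le A$ and $\|\nabla^2R\|_{\rm op}\le A$. The initialization satisfies $L[\rho_0]\le A$.

Put $Q(t)=\int\Phi\,d\rho_t$ and $g_t=\langle\nabla R(Q(t)),\Phi\rangle+V$. The perturbed flow is
$$\partial_t\rho_t=-\sigma\rho_t+\sigma U+\nabla\cdot(\rho_t\nabla g_t).\tag{2.1}$$
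As in the proof in [1], solutions are understood through particle trajectories:
$$\rho_t=e^{-\sigma t}(X_{0,t})_\#\rho_0+\sigma\int_0^te^{-\sigma(t-b)}(X_{b,t})_\#U\,db,$$
where $X_{b,t}$ follows $-\nabla g_t$ from the birth time $b$. When $D\Phi$ and $\nabla V$ are Lipschitz, as in our example, Picard iteration gives a unique global solution.

Give a particle the *direction* $\theta_t=X_{b,t}/\|X_{b,t}\|$ and the *weight* $w_t=e^{-\sigma(t-b)}\|X_{b,t}\|^2$. Homogeneity gives
$$\dot\theta_t=-\nabla_Sg_t(\theta_t),\qquad \frac d{dt}\log w_t=-4g_t(\theta_t)-\sigma.\tag{2.2}$$
Let $\nu_t$ be the resulting weighted measure on $S$. Every 2-homogeneous function has the same integral under $\rho_t$ and $\nu_t$. "Mass" always refers to $\nu_t$. Finally, define
$$T_\epsilon=\inf\{t:L[\rho_t]-L^\star\le\epsilon\}.$$

**Theorem 2.2.** There are absolute constants $A_0,c,\epsilon_0>0$ such that the following holds for all $d\ge1000$ and $0<\epsilon\le\epsilon_0$.

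(a) There is an $A_0$-regular instance with $k=5$, $V(\theta)=\|\theta\|^2$ and $\rho_0=U$, with $R$ and $\Phi|_S$ smooth, such that
$$T_\epsilon\ge c\,\Lambda_0^2/\epsilon^3\qquad\text{for every }\sigma\in[0,2^d\epsilon^4].$$
If $d\ge3\log_2(1/\epsilon)$, the bound holds for every $\sigma\ge0$.

(b) For each $\sigma\in(0,\epsilon^4]$, there is an instance of the same kind, with $\rho_0$ a point mass, such that $T_\epsilon\ge c\,\Lambda_\sigma^2/\epsilon^3$.

The exponents arise as follows. A new neuron at which $g_t\approx-\epsilon$ needs time about $\Lambda_0/\epsilon$ to become significant. We will remove such neurons by moving $Q$ around a circle of radius about $\epsilon$ within that time. The required speed is $\epsilon^2/\Lambda_0$, and a gradient flow at this speed loses only $\epsilon^4/\Lambda_0^2$ of its objective per unit time. An optimality gap of order $\epsilon$ can sustain this motion for time $\Lambda_0^2/\epsilon^3$.

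### 2.1 The Hard Instance

Assume $1/\epsilon$ is an integer. Take $\Lambda=\Lambda_0$ for part (a) and $\Lambda=\Lambda_\sigma$ for part (b), and set
$$\eta=\sqrt\epsilon,\qquad \ell=10^{-5}\Lambda,\qquad N=\ell/\epsilon,\qquad \kappa=N^2,\qquad K=N^5.$$
We take $\epsilon_0$ small enough that $\ell\ge1$. Use the coordinates
$$\theta=(\cos r\cos z\cdot n,\ \cos r\sin z,\ \sin r\cdot\xi),\qquad n=(\cos y\cos x,\ \cos y\sin x,\ \sin y),$$
where $\xi\in\mathbb S^{d-4}$, $r\in[0,\pi/2]$, $|y|,|z|\le\pi/2$ and $x\in\mathbb R/2\pi\mathbb Z$. The metric of $S$ is
$$dr^2+\sin^2r\,d\xi^2+\cos^2r\,\big(dz^2+\cos^2z\,(dy^2+\cos^2y\,dx^2)\big).$$
The first basis vector $e_1$ has $x=y=z=r=0$. Put $u=\operatorname{dist}(\theta,e_1)/\eta$, and note that $r\le\eta u$.

Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Then $(s-1)_+\le\psi(s)\le s_+$. Fix a smooth even $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. The instance has four smooth components.

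**The wall.** Let $\chi(r)$ be nonincreasing, with $|\chi'|,|\chi''|\le C$. It equals 1 on $[0,\eta]$, equals $1-20\epsilon$ on $[2\eta,\frac1{20}]$, and vanishes for $r\ge\frac1{10}$.

**The funnel.** Let $F(u)$ be nonincreasing, with $|F'|\le C$ and $|F''|\le CK$. We require $F=100-Ku^2/2$ on $[0,1/K]$, $F'\le-1$ on $[1/K,\frac12]$, $F(\frac12)=2$, and $F=1$ on $[1,\infty)$.

**The helix.** Let
$$W(x,y)=1+\zeta(y)\Big[-y+\frac2N\big(1-\cos(Ny-x)\big)\Big]\in[0,3].$$

**The pump.** Choose $q:[0,\infty)\to[0,2]$ with $|q'|\le C\kappa$, such that $q(z)=\kappa z$ on $[0,1/\kappa]$, $q\ge1$ on $[1/\kappa,0.3]$, and $q=0$ on $[0.4,\infty)$. Define an even function $B$ and an odd function $h$ by setting, for $z\ge0$,
$$B(z)=5\psi'(10z-1)-\int_0^zq,\qquad h(z)=10\big[\psi'(10z-1)-\psi'(10z-2)\big].$$
Then $-1\le B\le5$ and $|h|\le10$. For $|z|\ge0.3$ we have $B\ge4$ and $h=0$.

Identify $\mathbb R^5$ with $\mathbb R^3\times\mathbb C$. Define $\Phi$ on $S$ by
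$$\begin{aligned}\Phi_0&=\chi(r),&\Phi_1&=\eta\,\chi(r)F(u),\\ \Phi_2&=\chi(r)\big[\zeta(z)W(x,y)+B(z)\big],\quad&\Phi_3&=\chi(r)\big[\epsilon\,\zeta(y)\zeta(z)e^{ix/\epsilon}+h(z)\big],\end{aligned}$$
and extend it 2-homogeneously. The loss is
$$\begin{aligned}R(Q)={}&400-Q_0+2\psi(Q_0-300)+\epsilon^2\psi(|Q_3|/\epsilon-10)\\&+\epsilon\big[-2Q_0+3\psi(Q_0-200)+\psi(3-Q_1/\eta)+\psi(Q_2-50)\big].\end{aligned}$$

The cutoffs remove the coordinate singularities, so $\Phi|_S$ is smooth. Its values and first derivatives are $O(1)$. Each term of $R$ is smooth and convex, with gradient and Hessian $O(1)$; for the $Q_1$ term this uses $\eta^2=\epsilon$. Also $R\ge400-301(1+2\epsilon)>0$ and $L[U]=O(1)$. Hence the instance is $A_0$-regular for an absolute $A_0$.

*Proof techniques for the lower bound.* The wall confines growth to a tube of measure $e^{-\Omega(\Lambda_0)}$. The funnel turns the uniform initialization into one tight cluster at $e_1$. As the cluster's mass increases, the hinges in $R$ switch the funnel off and the other terms on. The cluster then follows the helix $x\approx Ny$, which rotates $Q_3$. This rotation repeatedly reverses the sign of the coefficient of $h$ in $g_t$. Other neurons in the tube fall off the ridge of $B$ at $z=0$, and the alternating force pushes them to $|z|\ge0.3$, where they decay. Their total mass stays too small to disturb the rotation. Appendix A gives the proof.

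## 3 A Matching Upper Bound

**Theorem 3.1.** For every $A\ge1$ there are $C,\epsilon_1>0$ such that, if $0<\epsilon\le\epsilon_1$ and $0<\sigma\le(\epsilon/d)^5$, every solution of (2.1) on an $A$-regular instance satisfies $T_\epsilon\le C\Lambda_\sigma^2/\epsilon^3$.

*Proof techniques for the upper bound.* We use the dichotomy of [1]: either the existing neurons make progress, or new neurons grow in a descent direction until $Q$ moves. We apply it at the current optimality gap, where [1] applies it at the final gap $\epsilon$ throughout. Appendix B gives the proof.

For $\sigma=(\epsilon/d)^5$ we have $\Lambda_\sigma=\Theta(\Lambda_0)$. The two theorems therefore give the following.

**Corollary 3.2.** Fix $A\ge A_0$. Let $d\ge1000$ and let $\epsilon$ be sufficiently small. With suprema over $A$-regular instances,
$$\sup T_\epsilon=\Theta(\Lambda_\sigma^2/\epsilon^3)\quad\text{for each }0<\sigma\le(\epsilon/d)^5,\qquad \inf_{0\le\sigma\le2^d\epsilon^4}\sup T_\epsilon=\Theta\Big(\frac{d^2\log^2(1/\epsilon)}{\epsilon^3}\Big).$$
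If $d\ge3\log_2(1/\epsilon)$, the infimum may be taken over all $\sigma\ge0$.

### 3.1 Comparison with Frozen Directions

We recall the known mirror descent bound [4, 5], keeping track of $d$. Freezing the directions gives $\partial_t\nu_t=-4g_t\nu_t$ with $\nu_0=U$. A minimizing measure on $S$ has mass at most $A^2$. Spreading it over caps of radius $c\epsilon$ gives $\nu^\circ$ with $L[\nu^\circ]\le L^\star+\epsilon/2$ and $\mathrm{KL}(\nu^\circ\|U)\le C\Lambda_0$, where KL is the relative entropy of finite measures. By convexity,
$$\frac d{dt}\mathrm{KL}(\nu^\circ\|\nu_t)=4\int g_t\,d(\nu^\circ-\nu_t)\le-4\big(L[\nu_t]-L[\nu^\circ]\big).$$
Hence accuracy $\epsilon$ is reached by time $C\Lambda_0/\epsilon$. On the instance of Theorem 2.2(a), from the same initialization, moving the directions is slower by a factor $\Omega(\Lambda_0/\epsilon^2)$.

## 4 Conclusion

In the convergence theorem of [1], the optimal power of $1/\epsilon$ is three, and the factor $d^2\log^2(1/\epsilon)$ is necessary. A faster guarantee needs different dynamics or further assumptions.

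Like that theorem, our result concerns general differentiable 2-homogeneous features in continuous time. The example is not a ReLU network. In part (a), the second derivatives of $\Phi$ are polynomial in $d/\epsilon$, and we leave open the exact rate when they are bounded by a constant. The cluster also sits on an unstable ridge, so the proof does not cover diffusive noise.

## A Missing Proofs for Section 2

### A.1 Detailed Setup

Until Section A.4, assume $\rho_0=U$, $\Lambda=\Lambda_0$ and $\sigma\le\min\{\epsilon,2^d\epsilon^4\}$. All estimates hold for $\epsilon$ below an absolute constant, uniformly in $d\ge1000$.

**We rescale time in this appendix:** $t$ denotes $\epsilon$ times the original time. Set
$$\hat\sigma=\sigma/\epsilon\le1,\qquad T=N^2/40,\qquad \delta=\epsilon^{3/2}/N\ge\epsilon^{5/2}/\Lambda.$$
Particles are born with weight 1 at rate $\hat\sigma U$. By (2.2), they obey
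$$\dot\theta=-\nabla_SG,\qquad \frac d{dt}\log w=-4G,\qquad G=\frac{1-\chi}\epsilon+\chi H+\frac{\hat\sigma}4,\tag{A.1}$$
where
$$H=\lambda-c_1F(u)+c_2\big[\zeta(z)W+B(z)\big]+c_3\big[\epsilon\zeta(y)\zeta(z)\cos(x/\epsilon-\alpha)+h(z)\cos\alpha\big].$$
The time-dependent coefficients are $\alpha=\arg Q_3$ and
$$\lambda=-2+3\psi'(Q_0-200)+2\epsilon^{-1}\psi'(Q_0-300),$$
$$c_1=\psi'(3-Q_1/\eta),\qquad c_2=\psi'(Q_2-50),\qquad c_3=\psi'(|Q_3|/\epsilon-10).$$
We have $\lambda\ge-2$ and $c_i\in[0,1]$. Thus $H\ge-114$ always, and $H\ge-15$ if $u\ge1$ or $c_1=0$. The same lower bounds hold for $G$.

Call $\{r<2\eta\}$ the *tube* and $\{2\eta\le r<1/10\}$ the *shell*. Both are invariant, because $\partial_rG=0$ on their boundaries. The features vanish outside their union. Under $U$, the density of $r$ is $\frac{(d-1)(d-3)}2\cos^3r\,\sin^{d-4}r$, so $U(r\le a)\le d\,a^{d-3}$. Therefore
$$U(\text{tube})\le e^{-\Lambda_0/3},\qquad p:=U(r<1/10)\le d\,10^{3-d}.$$
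In the shell $G\ge20-15=5$, which gives
$$\nu_t(\text{shell})\le p\,(e^{-20t}+\hat\sigma).\tag{A.2}$$
Also, $dT/\delta\le\Lambda^4\epsilon^{-9/2}\le\Lambda^4e^{\Lambda/200}$. For any fixed $C$ and small $\epsilon$, it follows that
$$C\,d\,T\,e^{-\Lambda/10}\le\delta/4.\tag{A.3}$$

### A.2 Main Lemmas and the Optimality Gap

Let $t_0$ be the first time at which $Q_0=1/100$. The *core* is the set of particles that have $u\le1/2$ at time $t_0-1$. All other particles, including those born later, are *stray*. Let $m_t$ be the mass of the core, and let $\mu_t$ be the stray mass in the tube and shell.

The first lemma describes the formation of the core.

**Lemma A.1.** We have $1\le\Lambda/1300\le t_0\le1+\Lambda/400$, and the following hold.

1. As long as $Q_0$ has not exceeded 6, we have $c_2=c_3=0$ and $\lambda=-2$. During this period, particles with $u<1$ move only along geodesics toward $e_1$. Other tube particles keep $u\ge1$ and keep $z$ fixed.
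2. At time $t_0$, the core lies within $e^{-K/2}$ of $e_1$, every stray tube particle has weight at most $Ce^{\Lambda/25}$, and $\mu_{t_0}\le\delta/2$.
3. For $t\ge t_0$, the shell has mass at most $\delta/4$.

Let $\theta^*_t$ be the trajectory starting at $e_1$. It stays on the 2-sphere $\{r=z=0\}$, since $G$ does not depend on $\xi$ and is even in $z$ near $z=0$. Write $x^*,y^*,n^*$ for its coordinates, with $x^*$ lifted to $\mathbb R$.

For the next two lemmas, suppose that
$$\mu_t\le\delta\quad\text{on }[t_0,\bar t\,],\qquad\text{for some }\bar t\le T.\tag{A.4}$$
Let $t_1$ be the first time in this interval at which $m_t=5$, or $\bar t$ if there is none. Put $t_2=t_1+5$. The second lemma says that the core moves slowly and rotates $Q_3$ steadily.

**Lemma A.2.** Under (A.4), $t_1\le t_0+7$ and $Q_0\le6$ on $[0,t_1]$. On $(t_1,\bar t\,]$:

1. $c_1=0$, $Q_0\le203$ and $Q_2\ge0.9\,Q_0-1$.
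2. The integral of $G_t(\theta_t^*)$ over any subinterval has absolute value at most $C$.
3. For $t\ge t_2$, we have $c_2=c_3=1$, $\frac1{2N}\le\dot x^*\le\frac2N$ and $|e^{i\alpha}-e^{ix^*/\epsilon}|\le\frac1{10}$.

The third lemma says that this rotation keeps the stray particles small.

**Lemma A.3.** Under (A.4), a stray tube particle born at $\theta^0$, with fourth coordinate $\theta^0_4\ne0$, has weight at most $Ce^{\Lambda/15}|\theta^0_4|^{-1/4}$ during $[t_0,\bar t\,]$.

These lemmas imply that the loss stays high.

**Proposition A.4.** For every $t\le T$, we have $L[\rho_t]-L^\star\ge70\epsilon$.

*Proof.* Take the largest $\bar t\le T$ satisfying (A.4). It exists by Lemma A.1 and continuity of $\mu_t$. The density of $\theta_4$ under $U$ is at most $C\sqrt d$, so Cauchy–Schwarz gives
$$\int_{\rm tube}|\theta_4|^{-1/4}dU\le Cd\,e^{-\Lambda_0/6}.$$
Integrate Lemma A.3 over the initial particles and all birth times. The stray mass in the tube is at most
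$$C(1+\hat\sigma T)\,d\,e^{\Lambda/15-\Lambda_0/6}\le CdTe^{-\Lambda/10}\le\delta/4.\tag{A.5}$$
Adding the shell gives $\mu_{\bar t}\le\delta/2$. By continuity, $\bar t=T$.

Since $\int V\,d\rho_t=\nu_t(S)\ge Q_0$,
$$L[\rho_t]\ge400+\epsilon\big[-2Q_0+\psi(Q_2-50)\big].$$
Up to time $t_1$, the bracket is at least $-12$. Afterwards, Lemma A.2 bounds it below by $-1.1Q_0-52\ge-276$.

For comparison, take a single neuron of squared norm 200 in the direction $(x,y,z,r)=(N/2,\frac12,0,0)$. It has $Q_0=Q_1/\eta=|Q_3|/\epsilon=200$ and $Q_2=100$. Hence
$$L^\star\le400-350\epsilon+190\epsilon^2\le400-349\epsilon.\qquad\square$$

### A.3 Proofs of the Lemmas

*Proof of Lemma A.1.* Consider an initial interval on which $Q_0\le6$. There $\lambda=-2$, and $Q_2\le8Q_0<50$ gives $c_2=0$.

As long as $c_3$ has been zero, $G$ and $\nu_t$ are invariant under $z\mapsto-z$. The odd function $h$ then contributes nothing to $Q_3$, so $|Q_3|\le6\epsilon$. By continuity, $|Q_3|$ cannot reach $10\epsilon$, and $c_3$ stays zero.

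Thus $G$ depends only on $u$ in the cap $\{u\le1\}$, and only on $r$ outside it. Its gradient vanishes on the boundary of the cap. Inside the cap, $\dot u=c_1F'(u)/\epsilon\le0$. This proves item 1.

Initially $Q_0\le p<1/100$. Before $t_0$ we have $Q_1/\eta\le100Q_0\le1$, so $c_1=1$ and $H=-2-F(u)$. For $u\le\frac12$, this gives $\dot u\le-\min\{1,Ku\}$. Such a particle reaches $u\le e^{-K/2}$ within one unit of time.

The initial particles with $u\le\frac12$ have mass at least $(\eta/20)^d\ge e^{-\Lambda}$. Before $t_0$ they have $G<0$, and from time 1 they have $G\le-100$. Thus $Q_0\ge e^{-\Lambda+400(t-1)}$ for $1\le t\le t_0$, which proves $t_0\le1+\Lambda/400$.

Conversely, $G\ge-102$ before $t_0$, so
$$\tfrac1{100}\le2e^{-\Lambda/3+408t_0}+2p.$$
This gives $t_0\ge\Lambda/1300$. Hence $e^{-20t_0}\le\epsilon^3$. For $t\ge t_0$, (A.2) bounds the shell mass by
$$p(\epsilon^3+2^d\epsilon^3)\le2000\,d\,5^{-d}\epsilon^3\le\delta/4,$$
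which is item 3.

The contraction above puts the core within $e^{-K/2}$ of $e_1$ at time $t_0$. Before $t_0-1$, a stray tube particle has $u>\frac12$, since otherwise it would belong to the core. It therefore has $G\ge-4$ until then. Its weight at $t_0$ is at most $Ce^{16t_0}\le Ce^{\Lambda/25}$. The total mass of these particles is at most $C(1+t_0)e^{\Lambda/25-\Lambda/3}\le\delta/4$, by (A.3). This completes item 2. $\square$

*Proof of Lemma A.2.* By Lemma A.1, $\frac1{200}\le m_{t_0}\le\frac1{100}$. On $[t_0,t_1]$ we have $Q_0\le m_t+\delta\le6$. By Lemma A.1(1), the core stays within $e^{-K/2}$ of $\theta^*=e_1$. On the core $G\le-2+\frac14$, so $\dot m\ge m$ and $t_1\le t_0+7$.

Suppose $t_1<\bar t$. Consider the maximal subinterval of $[t_1,\bar t\,]$ starting at $t_1$ on which
$$4\le m\le203,\qquad|y^*|\le\tfrac1{10},\qquad\text{the core is within }e^{-N}\text{ of }\theta^*.\tag{A.6}$$
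We will improve all three bounds strictly. By continuity, the subinterval is then all of $[t_1,\bar t\,]$.

*The core stays together.* Under (A.6), $\chi=1$ on the core. Hence $Q_1/\eta\ge m\ge4$ and $c_1=0$. Also $m\le Q_0\le m+\delta$, so $\lambda\in[-2,1]$. The spherical Hessian of $G$ then has norm at most $C(\kappa+N+1/\epsilon)\le C\kappa$. By Grönwall's inequality, the core stays within
$$\exp(-K/2+C\kappa T)\le\exp(-N^5/2+CN^4)\le e^{-2N}$$
of $\theta^*$. Consequently,
$$Q_2=mW(x^*,y^*)+O(\delta),\qquad Q_3=\epsilon\,m\,e^{ix^*/\epsilon}+O(\delta),\qquad|e^{i\alpha}-e^{ix^*/\epsilon}|\le\frac{C\sqrt\epsilon}N.\tag{A.7}$$

*The mass stabilizes.* We have $0.9\le W(x^*,y^*)\le1.2$, and
$$\frac d{dt}\log m=-4G(\theta^*)+O(e^{-N}),\qquad G(\theta^*)=\lambda+c_2W(x^*,y^*)+\frac{\hat\sigma}4+O(\epsilon).\tag{A.8}$$
If $m\le199$, then $\lambda=-2$ and $\dot m\ge m$. If $m\ge201$, then $\lambda=1$ and $\dot m<0$. Thus $5\le m\le202$ throughout, and $m\ge199$ from time $t_1+4$ on. From that time, (A.7) gives $c_2=c_3=1$.

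*The core follows the helix.* Put $\beta=Ny^*-x^*$. By (A.1) and (A.7),
$$\dot y^*=c_2(1-2\sin\beta),\qquad \dot x^*=\frac{\frac2Nc_2\sin\beta+c_3\sin(x^*/\epsilon-\alpha)}{\cos^2y^*}=\frac{2c_2\sin\beta+O(\sqrt\epsilon)}{N\cos^2y^*}.$$
In particular, $|\dot x^*|\le3/N$. Until $t_1+4$ we have $|x^*|\le12/N$. During that period $Ny^*$ stays in $[0,1]$, because $\dot y^*\ge0$ near the left endpoint and $\dot y^*\le0$ near the right endpoint. Hence $\beta\in[-0.1,1.1]$.

After $t_1+4$,
$$\dot\beta=N(1-2\sin\beta)+O(1/N).$$
So $\beta$ stays in $[-0.1,1.1]$ and moves at speed at least $N/20$ toward the interval where $0.9\le2\sin\beta\le1.1$. It enters that interval before $t_2$ and does not leave. This gives $\frac1{2N}\le\dot x^*\le\frac2N$ from $t_2$ on. Finally,
$$|y^*|\le\frac{|\beta|+|x^*|}N\le\frac{1.1}N+\frac{3T}{N^2}<\frac1{10}.$$

All bounds in (A.6) have been improved. Items 1 and 3 follow from (A.7) and the estimates above. Item 2 follows by integrating (A.8), since $5\le m\le202$ and $Te^{-N}\le1$. $\square$

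*Proof of Lemma A.3.* Let $b$ be the birth time and put $a=\max\{b,t_1\}$. By Lemma A.1, the bound $t_1\le t_0+7$, and $G\ge-114$, the weight is at most $Ce^{\Lambda/25}$ at times in $[t_0,a]$. We divide the remaining motion into two stages, truncating all time intervals at $\bar t$.

*Stage 1: leaving the ridge.* Let $a'\ge a$ be the first time at which $|z|\ge1/\kappa$. If $a'=a$, this stage is empty. Otherwise, on $[a,a']$ we have $H=\lambda+P_t(n)+c_2B(z)$, where
$$P_t=c_2W+c_3\epsilon\zeta(y)\cos(x/\epsilon-\alpha).$$
On $\mathbb S^2$, the gradient of $P_t$ is bounded by $C$ and is $CN$-Lipschitz. The equations of motion are
$$\dot z=\frac{\chi\,c_2\kappa z}{\cos^2r},\qquad\dot n=-\frac{\chi\,\nabla P_t(n)}{\cos^2r\cos^2z},\qquad\dot n^*=-\nabla P_t(n^*),\qquad\dot r=\chi'(r)(\epsilon^{-1}-H)\le0.$$

The funnel may have made $|z|$ extremely small, so this stage can be long. We show that the particle is then correspondingly close to $\theta^*$, where there is no net growth.

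Put $E=\|n-n^*\|+r$ and $J=1+E/|z|$. Since $\chi/(\cos^2r\cos^2z)=1+O(r+|z|)$, we have $\dot E\le CN(E+|z|)$ almost everywhere. Using $\chi\ge\frac12$ in the tube, we get
$$\dot J\le CNJ-\tfrac12c_2\kappa(J-1).\tag{A.9}$$

At time $a$ we have $J\le C/|\theta^0_4|$. To see this, note that $|z|\ge|\theta_4|$ everywhere, and apply Lemma A.1(1) in two cases.

- If the particle was born before $t_1$ with $u<1$, its position at time $a$ is $\cos(\eta u)e_1+\sin(\eta u)v$. Here $u>0$, and $v\perp e_1$ is a unit vector with $|v_4|\ge|\theta^0_4|$. Thus $E\le C\eta u$ and $|z|\ge\sin(\eta u)|\theta^0_4|$.
- Otherwise, $z$ still has its value at birth, and $E\le3$.

Before $t_2$, (A.9) lets $J$ grow by a factor of at most $e^{CN}$. After $t_2$ we have $c_2\kappa=N^2$, so $\dot J<0$ whenever $J\ge2$. Hence, throughout this stage,
$$J\le\bar J:=e^{CN}/|\theta^0_4|.$$

The wall term in (A.1) is nonnegative and vanishes at $\theta^*$. The remaining terms are bounded and $C$-Lipschitz, because $c_1=0$. Therefore
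$$G(\theta)\ge G(\theta^*)-C\min\{1,\bar J|z|\}.$$
For $t\ge t_2$ in this stage, the equation for $z$ gives $|z_t|\le e^{-\kappa(a'-t)/2}$. Thus
$$\int_a^{a'}\min\{1,\bar J|z_t|\}\,dt\le5+\frac2\kappa(1+\log\bar J)\le C+\frac2\kappa\log\frac1{|\theta^0_4|}.$$
Together with Lemma A.2(2), this bounds the growth factor at any time in Stage 1 by $C|\theta^0_4|^{-C/\kappa}\le C|\theta^0_4|^{-1/4}$.

*Stage 2: passing through the pump.* The velocity points away from $z=0$ for $|z|\le0.1$, so the particle never returns to $|z|<1/\kappa$. Assume $z>0$. The case $z<0$ is identical with the sign of $\cos\alpha$ reversed. After $t_2$, for $1/\kappa\le z\le0.3$,
$$\dot z=\frac\chi{\cos^2r}\Big[q(z)-(50+100\cos\alpha)\,\psi''(10z-1)+100\cos\alpha\;\psi''(10z-2)\Big].$$
Since $\psi''\ge0$ vanishes outside $(0,1)$, we obtain three facts.

- At $z=0.2$ and $z=0.3$ the velocity is always positive, so these points cannot be crossed backwards.
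- If $\cos\alpha\le-\frac12$, then $\dot z\ge\frac12$ on $[1/\kappa,0.2]$.
- If $\cos\alpha\ge\frac12$, then $\dot z\ge\frac12$ on $[0.2,0.3]$.

By Lemma A.2(3), the phase $x^*/\epsilon$ increases at a speed between $1/(2\ell)$ and $2/\ell$. In any period of length $20\ell$ it advances by more than $2\pi+1$. It therefore fully traverses an arc of length 1 centered at $\pi$ modulo $2\pi$. This traversal lasts at least $\ell/2\ge\frac12$, and during it $\cos\alpha\le-\cos\frac12+\frac1{10}<-\frac12$. The same reasoning at phase 0 gives an interval of length at least $\frac12$ on which $\cos\alpha>\frac12$.

Starting from $\max\{a',t_2\}$, the particle thus passes $z=0.2$ within time $20\ell$, and passes $z=0.3$ within another $20\ell$. From then on $H\ge-2+4-\epsilon>0$, so its weight decreases. Until then $G\ge-15$. The growth factor in Stage 2 is therefore at most $e^{60(40\ell+5)}\le Ce^{0.024\Lambda}$.

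Multiplying the three bounds proves the lemma, since $\frac1{25}+0.024<\frac1{15}$. $\square$

### A.4 Proof of Theorem 2.2

*Part (a).* For $\sigma\le\min\{\epsilon,2^d\epsilon^4\}$, Proposition A.4 gives a gap of at least $70\epsilon$ until original time $T/\epsilon=c\Lambda_0^2/\epsilon^3$.

Now let $\sigma\ge\epsilon$. On the invariant set $\{r\ge1/10\}$ we have $\Phi=0$ and $g_t=1$. By (2.2), the mass of this set is always at least $(1-p)\sigma/(4+\sigma)\ge\epsilon/10$. Moving those neurons to the origin lowers $L$ by exactly that mass. So the gap is at least $\epsilon/10$ at all times.

For a target accuracy $\epsilon'$, use the construction with $\epsilon\in[20\epsilon',40\epsilon']$ and $1/\epsilon$ an integer. The two cases cover every $\sigma\le2^d(\epsilon')^4$. If $d\ge3\log_2(1/\epsilon')$, then $2^d\epsilon^4\ge\epsilon$, and they cover every $\sigma\ge0$.

*Part (b).* Take $\Lambda=\Lambda_\sigma$, and let $\rho_0$ be the point mass at $\sqrt5\,e_1$. Then $L[\rho_0]=O(1)$. Declare this particle to be the core and set $t_0=t_1=0$, so that $m_0=5$ and $\mu_0=0$. Lemma A.1 is no longer needed. Inequality (A.3) and the proofs of Lemmas A.2 and A.3 from time $t_1$ onward are unchanged.

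It remains to check the two bounds on stray mass. There are no initial stray particles, so the factor $1+\hat\sigma T$ in (A.5) becomes $\hat\sigma T$. Since $\sigma\le\epsilon^4$, we have $\hat\sigma\le\sigma^{3/4}$, and so $\hat\sigma e^{-\Lambda_0/6}\le e^{-\Lambda/6}$. The stray mass in the tube is again at most $CdTe^{-\Lambda/10}\le\delta/4$.

The shell has mass at most $p\hat\sigma$, and
$$p\hat\sigma/\delta\le p\,\sigma\Lambda\,\epsilon^{-7/2}\le p\,d\,\sigma^{1/8}\log(1/\sigma)\le\tfrac14.$$
The proof of Proposition A.4 now gives a gap of at least $70\epsilon$ until original time $c\Lambda_\sigma^2/\epsilon^3$. Rounding $\epsilon$ as in part (a) completes the proof. $\square$

## B Missing Proofs for Section 3

We return to the original time and work on $[0,1/\sigma]$. The assumption $\sigma\le(\epsilon/d)^5$ gives
$$\sigma\Lambda_\sigma^2/\epsilon^4\le C\epsilon\log^2(1/\epsilon),\tag{B.1}$$
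which is as small as we wish when $\epsilon_1$ is small.

Put $\Delta_t=L[\rho_t]-L^\star$ and $D_t=\int\|\nabla g_t\|^2d\rho_t$. Differentiating along trajectories gives
$$\dot\Delta_t=-D_t+\sigma\int g_t\,d(U-\rho_t).$$
We have $|g_t|\le C$ on $S$ and $\nu_t(S)\le A\,L[\rho_t]$. Grönwall's inequality therefore gives $\nu_t(S)\le C$ on $[0,1/\sigma]$. With Cauchy–Schwarz, it follows that
$$\dot\Delta_t\le-D_t+C\sigma,\qquad\|\dot Q(t)\|\le C(\sqrt{D_t}+\sigma).\tag{B.2}$$
Euler's identity $2g_t(\theta)=\langle\theta,\nabla g_t(\theta)\rangle$ also gives $|\int g_t\,d\rho_t|\le C\sqrt{D_t}$. Any $\rho$ with $L[\rho]\le A$ has second moment at most $A^2$. Applying convexity against such $\rho$ yields
$$\Delta_t\le C\sqrt{D_t}+A^2\big(-\min_Sg_t\big)_+.\tag{B.3}$$

The following lemma shows that the flow must move while the gap is large.

**Lemma B.1.** Let $\epsilon\le\gamma\le A$ and $l=C_1\Lambda_\sigma/\gamma$, where $C_1=C_1(A)$ is sufficiently large. If $\Delta\ge\gamma$ throughout $[t,t+2l]\subset[0,1/\sigma]$, then $\int_t^{t+2l}\sqrt{D_s}\,ds\ge c\gamma$.

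*Proof of Theorem 3.1.* On an interval as in Lemma B.1, Cauchy–Schwarz and (B.2) show that the loss decreases by at least
$$c\gamma^2/l-C\sigma l\ge c\gamma^3/\Lambda_\sigma,$$
where we used (B.1). Starting from $\Delta\le2\gamma$, the flow therefore reaches $\Delta\le\gamma$ within $C\Lambda_\sigma/\gamma^2$ such intervals. This takes time at most $C\Lambda_\sigma^2/\gamma^3$.

Since $\Delta_0\le A$, summing over $\gamma=2^j\epsilon\le A$ gives $T_\epsilon\le C\Lambda_\sigma^2/\epsilon^3$. By (B.1), all the intervals used lie in $[0,1/\sigma]$. $\square$

*Proof of Lemma B.1.* Put $\tau=\gamma/(2A^2)$, and take $C_1$ large enough that $l\ge2$. If $\min_Sg_s>-\tau$ for every $s\in[t,t+l]$, then (B.3) gives $\sqrt{D_s}\ge c\gamma$ on that interval, and we are done.

Otherwise, choose $s\in[t,t+l]$ with $\min_Sg_s\le-\tau$. Since $g_s$ is $C$-Lipschitz on $S$, we have $g_s\le-3\tau/4$ on a cap of measure at least $(c\tau)^d$. Define
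$$Z(v)=A^2\int_s^v\|\dot Q\|,$$
so that $|\partial_vg_v|\le\dot Z(v)$ on $S$.

Suppose that $Z(s+l)\le\tau/4$. A particle born in the cap at time $b\in[s,s+1]$ starts with $g_b(\theta_b)\le-3\tau/4+Z(b)$. By (2.2),
$$\frac d{dv}g_v(\theta_v)=-\|\nabla_Sg_v(\theta_v)\|^2+(\partial_vg_v)(\theta_v)\le\dot Z(v).$$
Hence $g_v(\theta_v)\le-\tau/2$ until time $s+l$. The particle's weight grows at rate at least $2\tau-\sigma\ge\tau$, so
$$\nu_{s+l}(S)\ge\sigma\,(c\tau)^d\,e^{\tau(l-1)}.$$
For large $C_1$, this contradicts $\nu_{s+l}(S)\le C$.

Thus $Z(s+l)>\tau/4$. By (B.2) and (B.1),
$$\int_s^{s+l}\sqrt{D_v}\,dv\ge c\gamma-\sigma l\ge c\gamma/2.\qquad\square$$
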